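\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{How accurate must expectations data be\\ for production function estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Firms' forecasts of their own output and inputs can identify a production function from one cross-section, without an invertible input demand \citep{NPR}. We ask how much reporting error this approach, or any other, can withstand. We assume Cobb-Douglas technology, rational expectations, a rank condition and an unknown monotone law of motion for productivity. The law of motion, the density of forecasts and mean inputs given forecasts have $r\ge2$ derivatives. Forecasts carry classical errors of size at most $\sigma\le1$. With $n$ firms, the minimax error for the elasticities is of order $n^{-1/2}+\sigma^2$ in a single cross-section. With a fixed number $T\ge2$ of periods, it is $n^{-1/2}+(\sigma^2/\log n)^r$ if the errors are Gaussian and $n^{-1/2}+\sigma^{2r}$ if only their moments are bounded. Closed-form estimators attain these rates. Long panels do not remove the obstacle. We construct two stationary economies with different elasticities whose infinite panels have the same distribution. We also show that near every nondegenerate linear Gaussian economy, Gaussian reporting errors force a worst-case error of order at least $(\sigma^2/\log nT)^r$.
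\end{abstract}

\section{Introduction}

Measures of productivity, markups and misallocation rest on estimated output elasticities. These are hard to estimate because firms choose inputs knowing their productivity, which the econometrician does not see.

The two established solutions restrict different parts of the model. Proxy methods \citep{OP,LP,ACF} leave the law of motion of productivity flexible, but need an input demand that can be inverted for productivity. Dynamic panel methods \citep{BB} need no inversion, but take the law of motion to be linear. Later work relaxes invertibility. \citet{HHS} use conditionally independent noisy proxies. \citet{DLa} reject invertibility in the data and bound the resulting violation of the usual moment condition, and \citet{DLb} obtain point identification from an excluded instrument.

\citet{NPR} (NPR) show that expectations data remove both restrictions at once. A firm's output forecast, net of the contribution of its expected inputs, is a monotone function of its current productivity. Controlling for it gives a partially linear model of the kind studied by \citet{Rob}. Survey answers are noisy, however. NPR therefore propose a second estimator, EZ-NPR, built on the moment corrections of \citet{EZ} (EZ), and find in simulations that it copes with moderate errors. This leaves open how much further a better correction, or more waves of data, could go.

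We answer this question for Cobb-Douglas technology under the smoothness, moment and rank conditions of Section~\ref{s:model}. Table~\ref{t:rates} gives the smallest worst-case error that any estimator can achieve. A second period is valuable, because comparing forecasts with outcomes reveals the moments of the reporting error. Any fixed number of further periods leaves the rate unchanged.

\begin{table}[ht]
\centering
\caption{Minimax Error for the Elasticities}\label{t:rates}
\begin{tabular}{llll}
\toprule
Periods & Reporting errors & Minimax rate & Root-$n$ if and only if\\
\midrule
$T=1$ & either class below & $n^{-1/2}+\sigma^2$ & $\sigma=O(n^{-1/4})$\\
fixed $T\ge2$ & bounded moments & $n^{-1/2}+\sigma^{2r}$ & $\sigma=O(n^{-1/(4r)})$\\
fixed $T\ge2$ & Gaussian & $n^{-1/2}+(\sigma^2/\log n)^r$ & $\sigma=O(n^{-1/(4r)}\sqrt{\log n})$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Note: $n$ is the number of firms, $r\ge2$ the smoothness and $\sigma\le1$ a bound on the unknown size of the errors.}
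\end{table}

Our main contribution is a pair of lower bounds that hold for panels of every length. Theorem~\ref{th:exact} gives two stationary economies with different elasticities that cannot be told apart from the entire history of output, inputs and reported forecasts. Exact forecasts would separate them in one cross-section. That example uses special shock distributions. Theorem~\ref{th:local} shows that an approximate version occurs near every nondegenerate linear Gaussian economy, for every linear combination of the elasticities, even when the reporting errors have a known Gaussian distribution. Both results also apply to researchers who have no expectations data.

The intuition is that noise hides the fine digits of productivity. A law of motion with $r$ bounded derivatives can contain a ripple of frequency $\lambda$ and height $\lambda^{-r}$. Mean input choices can contain the same ripple. Neither is visible once $\lambda$ is well above $1/\sigma$. Their product does not average to zero, however, and it looks like a change of order $\lambda^{-2r}$ in an elasticity. The difficulty is to arrange this at every date while productivity stays Markov and forecasts stay rational, since a panel can test both properties.

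Several ingredients come from other work. Logarithmic rates under Gaussian errors are classical for densities and regression functions \citep{CH,FT} and for quadratic functionals \citep{But}, and \citet{DM} study deconvolution with vanishing noise. \citet{BT} bound the risk for a parametric regression function with a mismeasured argument, \citet{Liang} treats the partially linear model with errors in its nonparametric part, and \citet{EZnp} correct nonparametric regressions for small errors. Perturbing two nuisance functions so that their product moves the target is the device of \citet{Robins}. That a smooth random variable has a uniform, or nearly uniform, fractional part is known from quantization \citep{Wid} and lattice cryptography \citep{MR}. These papers concern static models. We know of no earlier lower bound of this kind for production functions, or one that survives an arbitrarily long panel with rational forecasts.

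Section~\ref{s:model} sets out the model and proves the lower bounds. Section~\ref{s:est} gives the estimators and compares the results with other methods. Section~\ref{s:conc} concludes. Appendix~\ref{a:reg} checks that our examples satisfy the assumptions, and Appendix~\ref{a:risk} bounds the risk of the estimators.

\section{Production Function Estimation Using Noisy Expectations}\label{s:model}

We drop the firm subscript. Let $y_t$ be log output, $x_t=(k_t,l_t)^\top$ log capital and labor, and $\omega_t$ persistent productivity, which absorbs the intercept. The firm's information $\Omega_t$ grows with $t$ and contains $x_t$, $\omega_t$ and $k_{t+1}$. An \emph{economy} is a distribution for the firm's process under which
\begin{equation}\label{e:model}
y_t=x_t^\top\beta+\omega_t+\epsilon_t,\qquad \E[\epsilon_t|\Omega_t]=0,\qquad \E[\omega_{t+1}|\Omega_t]=g(\omega_t),
\end{equation}
where $g$ is strictly increasing with inverse $\Psi$. The firm's forecasts are $y^e_t=\E[y_{t+1}|\Omega_t]$ and $l^e_t=\E[l_{t+1}|\Omega_t]$. Put $x^e_t=(k_{t+1},l^e_t)^\top$ and $z^*_t=(y^e_t,k_{t+1},l^e_t)^\top$. NPR observe that \eqref{e:model} implies
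\begin{equation}\label{e:inv}
\omega_t=\Psi(y^e_t-\beta^\top x^e_t).
\end{equation}
The survey records $z_t=z^*_t+\upsilon_t$, where $\upsilon_t=(\upsilon^y_t,0,\upsilon^l_t)^\top$. The data are $(y_t,x_t,z_t)_{t=1}^T$ for $n$ independent firms.

Let $f$ be the density of $z_t^*$. For a random variable $V$, write $f_V(z)=\E[V|z^*_t=z]f(z)$. Fix an integer $r\ge2$ and a constant $L$. The class $\mathcal E(r,L)$ consists of the economies that satisfy the following assumption.

\begin{ass}[Economy]\label{as:econ}
At every date $t\ge1$:
\begin{enumerate}
\item[i.] $\beta\in[0,1]^2$, $|\Psi(0)|\le L$, $\Psi'\ge1/L$ and $|\Psi^{(j)}|\le L$ for $1\le j\le r$;
\item[ii.] $f$ exists and $\|(1+|z|)\,\partial^jf_V\|_{2}\le L$ for $V\in\{1,k_t,l_t\}$ and all multi-indices with $|j|\le r$;
\item[iii.] $\E(|x_t|+|y_t|)^{4r}\le L$, and $f_V\le L$ for $V=1+|x_t|^4+y_t^4$; and
\item[iv.] the eigenvalues of $\E[\Var(x_t|z^*_t)]$ are at least $1/L$.
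\end{enumerate}
\end{ass}

Part (iv) is a quantitative form of the rank condition in NPR's Corollary 1. NPR's convergence result takes $\Psi$ to have a bounded second derivative, which corresponds to $r=2$. As in their paper, input choices need not be optimal or invertible.

\begin{ass}[Reporting Errors]\label{as:err}
The sequences $(\upsilon^y_t)$ and $(\upsilon^l_t)$ are each i.i.d.\ with mean zero. They are independent of each other and of the firm's process.
\end{ass}

We consider two classes of such errors, for $0\le\sigma\le1$. In $\mathcal G_\sigma$ both are Gaussian, with unknown variances in $[0,\sigma^2]$. In $\mathcal U_\sigma$ their distributions are unknown and their $4r$th moments are at most $\sigma^{4r}$.

Throughout, $c$ and $C$ are positive constants that may change from line to line and never depend on $n$, $T$, $\sigma$ or $\lambda$. We use Le Cam's two-point bound in the following form. Suppose a parameter differs by $d$ between two economies whose samples are within $1/2$ in total variation. Then in one of them, any given estimator errs by at least $d/2$ with probability at least $1/4$.

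\subsection{Identification}

Under Assumption~\ref{as:econ}, one cross-section of exact forecasts identifies $\beta$. Arbitrarily small errors can destroy identification, however long the panel.

\begin{thm}\label{th:exact}
There are constants $L_0$ and $c>0$, depending only on $r$, with the following property. For each $\sigma\in(0,1]$ there are two stationary economies in $\mathcal E(r,L_0)$, with a common error distribution in $\mathcal U_\sigma$, such that:
\begin{enumerate}
\item[a.] the sequence $(y_t,x_t,z_t)_{t\in\mathbb Z}$ has the same distribution in both;
\item[b.] both have constant returns, and each elasticity differs between them by at least $c\sigma^{2r}$;
\item[c.] in both, the distribution of $\omega_{t+1}$ given $\Omega_t$ depends only on $\omega_t$, and $\epsilon_t$ is i.i.d.\ and independent of $\Omega_t$, with the same distribution; and
\item[d.] the distribution of $(y_{t+1}-y^e_t,\,l_{t+1}-l^e_t)$ given $\Omega_t$ is nonrandom and the same in both.
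\end{enumerate}
\end{thm}

By (d), it would not help to measure exactly the spread or shape of firms' subjective distributions in logs.

\begin{proof}
\emph{Construction.} Let $\nu$ be a symmetric Schwartz density whose characteristic function vanishes outside $(-1,1)$. One can take the normalized square of the Fourier transform of a smooth even function supported on $[-1/2,1/2]$. Let $\xi_t,\chi_t,\zeta_t,\epsilon_t$ have density $\nu$ and let $s_t=\pm1$ be fair signs. Let $\upsilon^l_t=0$ and let $\upsilon^y_t/(c_0\sigma)$ have density $\nu$, where $c_0=(\int u^{4r}\nu(u)\,du)^{-1/(4r)}$. All these variables are independent. The information $\Omega_t$ is generated by $\xi,\chi,\zeta,s$ up to date $t$ and by $\epsilon$ up to date $t-1$. With $\rho=0.7$, take the stationary solution of
\[
m_t=\rho m_{t-1}+\xi_t,\qquad v_t=\rho v_{t-1}+\xi_t+\chi_t,\qquad k_{t+1}=0.8k_t+m_t+\zeta_t .
\]
One can read $v_t$ as a target log labor-capital ratio, which responds to productivity and to an unobserved wage. Set
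\[
\lambda=6+1/(c_0\sigma),\qquad a=\lambda^{-r},\qquad \delta=a\sin a .
\]
Economy $\iota\in\{-1,1\}$ has $\beta=(0.4+\iota\delta,\,0.6-\iota\delta)^\top$, which gives (b). In it, define
\begin{gather*}
p_t=m_t+\iota\delta v_t,\qquad \theta_t=\lambda p_t,\qquad \vartheta_t=\theta_t+\iota as_t,\\
\omega_t=p_t+a\cos\theta_t,\qquad \eta_t=s_t\sin\vartheta_t,\qquad l_t=k_t+v_t+\eta_t,
\end{gather*}
and let $y_t=x_t^\top\beta+\omega_t+\epsilon_t$. Thus $\eta_t$ is an optimization error in labor. The addition formulas give
\begin{equation}\label{e:rot}
\eta_t=s_t\cos a\sin\theta_t+\iota\sin a\cos\theta_t,\qquad
\cos\theta_t=\cos a\cos\vartheta_t+\iota\eta_t\sin a .
\end{equation}

\emph{The model holds.} We have $p_{t+1}=\rho p_t+(1+\iota\delta)\xi_{t+1}+\iota\delta\chi_{t+1}$ and $\lambda(1+\iota\delta)\ge1$. Hence $\E[e^{ij\theta_{t+1}}|\Omega_t]=0$ for every integer $j\neq0$. It follows that $\E[\omega_{t+1}|\Omega_t]=\rho p_t$ and, by \eqref{e:rot}, that $\E[\eta_{t+1}|\Omega_t]=0$. So \eqref{e:model} holds with
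\begin{equation}\label{e:psi}
\Psi(u)=u/\rho+a\cos(\lambda u/\rho).
\end{equation}
Since $a\lambda<1$, productivity is a strictly increasing function of the AR(1) process $p_t$, which gives (c). Appendix~\ref{a:reg} verifies Assumption~\ref{as:econ}. Substituting, and using the second identity in \eqref{e:rot} for output, we find
\begin{equation}\label{e:obs}
\begin{aligned}
l_t&=k_t+v_t+s_t\sin\vartheta_t, & y_t&=0.4k_t+0.6l_t+m_t+\epsilon_t+a\cos a\cos\vartheta_t,\\
l^e_t&=k_{t+1}+\rho v_t, & y^e_t&=0.4k_{t+1}+0.6l^e_t+\rho m_t .
\end{aligned}
\end{equation}
Let $O_t=(k_t,\,v_t,\,m_t+\epsilon_t,\,\rho m_t+\upsilon^y_t)^\top$. By \eqref{e:obs}, the data are a function of the sequences $O$, $s$ and $\vartheta \bmod 2\pi$. Neither this function nor $(O,s)$ depends on $\iota$.

\emph{The phases are hidden.} We claim that the variables $\lambda m_t \bmod 2\pi$ are i.i.d.\ uniform and independent of the whole sequence $O$. It suffices to show that $\E e^{iW}=0$ for every finite sum
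\[
W=\lambda\sum_tj_tm_t+\sum_t u_t^\top O_t
\]
with real vectors $u_t$, integers $j_t$ and some $j_\tau\ne0$. Now $W$ is a convergent linear series in the independent shocks. So $\E e^{iW}$ is the product of their characteristic functions, each evaluated at that shock's coefficient in $W$. Consider adding
\[
(1,-\rho,-1,\rho,-1,-1,-\rho)\quad\text{to}\quad
(\xi_\tau,\xi_{\tau+1},\chi_\tau,\chi_{\tau+1},\zeta_\tau,\epsilon_\tau,\upsilon^y_\tau).
\]
This raises $m_\tau$ by one and leaves every other $m_t$ and every $O_t$ unchanged. It therefore changes $W$ by $\lambda j_\tau$. Suppose $\E e^{iW}\ne0$. Then the first six of these shocks have coefficients below one in absolute value, and the last has a coefficient below $1/(c_0\sigma)$. This gives $\lambda|j_\tau|<6+1/(c_0\sigma)=\lambda$, a contradiction.

Since $\vartheta_t-\lambda m_t$ is a function of $(O_t,s_t)$, the variables $\vartheta_t\bmod2\pi$ are i.i.d.\ uniform and independent of $(O,s)$ in both economies. This proves (a).

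For (d), the same reasoning with $\lambda\ge3$ shows that $\lambda\xi_{t+1}\bmod2\pi$ is uniform and independent of $(\xi_{t+1}+\chi_{t+1},\,\xi_{t+1}+\epsilon_{t+1})$. Given $\Omega_t$, the phase $\vartheta_{t+1}\bmod 2\pi$ is therefore uniform and independent of this pair and $s_{t+1}$. By \eqref{e:obs}, the forecast errors are a fixed function of these variables.
\end{proof}

\subsection{Gaussian Economies}

The shocks in Theorem~\ref{th:exact} have all moments but no exponential moments, and $v_t$ is exactly as persistent as $m_t$. We now show that neither feature is needed to make estimation slow.

\begin{definition}
A \emph{nondegenerate linear Gaussian economy} has a stationary state $S_t=(m_t,l_t,k_{t+1},l^e_t,w_t^\top)^\top$ with $S_t=\Phi S_{t-1}+G_t$. The matrix $\Phi$ has spectral radius below one, and the $G_t$ are i.i.d.\ $N(0,\Gamma)$ with $\Gamma$ nonsingular. The first two coordinates of $\Phi S_t$ are $\rho m_t$ and $l^e_t$, where $0<\rho<1$. Productivity is $m_t$ and output is $y_t=x_t^\top\beta+m_t+\epsilon^0_t$. Here $\beta\in(0,1)^2$ and the $\epsilon^0_t$ are i.i.d.\ $N(0,\sigma_\epsilon^2)$, independent of the state, with $\sigma_\epsilon>0$.
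\end{definition}

An example is a stable log-linear economy with a persistent unobserved wage and independent Gaussian optimization errors in labor and investment. The vector $w_t$ may be empty. It can hold other variables, such as noisy proxies, and in the next theorem we include it in the data.

\begin{thm}\label{th:local}
Fix $r\ge2$, a nondegenerate linear Gaussian economy and a unit vector $b\in\mathbb R^2$. There are constants $L$, $K$ and $C$ with the following property. Let $n\ge2$, $T\ge1$, $0<\sigma\le1$ and $\upsilon^y_t\sim N(0,\sigma^2)$, and put $\lambda=K\sqrt{\log(nT)}/\sigma$. Then $\mathcal E(r,L)$ contains two economies, with elasticities $\beta$ and $\beta-\lambda^{-2r}b$, such that:
\begin{enumerate}
\item[a.] each can be coupled with the Gaussian economy so that $(y_t,x_t,\omega_t,z_t^*,w_t)$ differs by at most $C/\lambda$ in root mean square at every date; and
\item[b.] their samples of $n$ firms and $T$ periods are within $1/n$ in total variation, even if $\upsilon^l_t=0$.
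\end{enumerate}
Any estimator of $b^\top\beta$ therefore errs by at least $\frac12K^{-2r}(\sigma^2/\log nT)^r$, with probability at least $1/4$, in one of the two.
\end{thm}

\begin{proof}
\emph{Construction.} We take $K$, and hence $\lambda$, large. Let $a=\lambda^{-r}$, $\delta=a^2$ and $H=1/(4a)$. Let $J$ be a smooth odd function with $0\le J'\le1$, $J'=1$ on $[-1,1]$ and $J'=0$ outside $[-2,2]$. Define
\[
p_t=m_t+\delta b^\top x^e_t/\rho,\qquad\theta_t=\lambda p_t,\qquad h_t=b^\top(x_t-x^e_t/\rho),\qquad\bar h_t=HJ(h_t/H).
\]
Then $|2a\bar h_t|\le1$, and $\bar h_t=h_t$ when $|h_t|\le H$. Note that $h_t$ does not involve $m_t$.

Let $q$ be the density of the sum of two independent uniform variables on $[-\pi/\lambda,\pi/\lambda]$. Its Fourier transform has double zeros at $\lambda$ and $2\lambda$. So for every $\alpha$,
\begin{equation}\label{e:tri}
\int q(u)\cos(\lambda u+\alpha)\,du=\int uq(u)\cos(\lambda u+\alpha)\,du=0,\qquad\int q(u)\cos^2(\lambda u+\alpha)\,du=\tfrac12 .
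\end{equation}
Draw $S_0$, $G_t$ and $\epsilon^0_t$ as in the Gaussian economy, and let $\mathbf e$ be the first coordinate vector. For $t\ge1$ set
\begin{gather*}
S_t=\Phi S_{t-1}+G_t+(U_t+D_t)\mathbf e,\\
y_t=x_t^\top\beta+m_t-D_t+\epsilon^0_t+2as_t,\qquad y^e_t=\beta^\top x^e_t+\rho m_t .
\end{gather*}
The information $\Omega_t$ is generated by $S_0$, by $G$ and $U$ up to date $t$, and by $\epsilon^0$ and $s$ up to date $t-1$. We consider three distributions.
\begin{itemize}
\item Under $Q_0$, $D_t=0$, $U_t$ has density $q$ and $s_t$ is a fair sign, all drawn independently.
\item Under $Q_1$, $D_t=\delta(h_t-\bar h_t)$. The past and $G_t$ determine $h_t$ and $D_t$, and they determine $\theta_t$ up to the term $\lambda U_t$. Given them, $U_t$ has density $q(u)(1+2a\bar h_t\cos\theta_t)$, with $\theta_t$ evaluated at $U_t=u$. Then $s_t=\pm1$ with probabilities $\frac12\pm\frac14(\cos\theta_t-a\bar h_t)$.
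\item Under the auxiliary distribution $Q'$, $U_t$ and $s_t$ are drawn by the rule of $Q_1$, but $D_t=0$.
\end{itemize}

\emph{The model holds.} Clearly $Q_0$ satisfies \eqref{e:model} with elasticities $\beta$ and $\omega_t=m_t$. Under $Q_1$, \eqref{e:tri} shows that the density of $U_t$ integrates to one and that
\[
\E[U_t|\Omega_{t-1},G_t]=0,\qquad\E[a\cos\theta_t|\Omega_{t-1},G_t]=\delta\bar h_t .
\]
Take $\omega_t=p_t+a\cos\theta_t$. The definitions give $p_t+\delta\bar h_t=m_t-D_t+\delta b^\top x_t$. Hence
\[
y_t-x_t^\top(\beta-\delta b)-\omega_t=\epsilon^0_t+2as_t-(a\cos\theta_t-\delta\bar h_t),
\]
which has mean zero given $\Omega_t$. Also
\[
\E[\omega_t|\Omega_{t-1}]=\E[m_t-D_t+\delta b^\top x_t|\Omega_{t-1}]=\rho m_{t-1}+\delta b^\top x^e_{t-1}=\rho p_{t-1}.
\]
So $Q_1$ satisfies \eqref{e:model} with elasticities $\beta-\delta b$ and with $\Psi$ as in \eqref{e:psi}. Its rational labor forecast is $l^e_t$. Its rational output forecast is $(\beta-\delta b)^\top x^e_t+\rho p_t$, which equals $y^e_t$ as defined above. Appendix~\ref{a:reg} verifies Assumption~\ref{as:econ} and part (a).

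\emph{Comparing $Q'$ with $Q_0$.} Let $\mathcal R$ be generated by $S_0$ and, for $1\le t\le T$, by $y_t$, $z_t$, $U_t$, $s_t$ and every coordinate of $S_t$ except $m_t$. It contains one firm's data and determines each $\bar h_t$. The likelihood ratio of $Q'$ to $Q_0$ over $T$ periods is
\begin{equation}\label{e:lr}
\prod_{t=1}^T\big(1+2a\bar h_t\cos\theta_t\big)\big(1+\tfrac12s_t(\cos\theta_t-a\bar h_t)\big).
\end{equation}
Each factor is nonnegative. Its average over a uniform $\theta_t$ is $1-\frac12as_t\bar h_t+\frac12as_t\bar h_t=1$.

Under $Q_0$ and given $\mathcal R$, the vector $(m_1,\dots,m_T)$ is Gaussian. For $\mu\in\mathbb R^T$, with $\mu_0=0$, its precision matrix has quadratic form
\[
\sum_{t=1}^T\big|\Gamma^{-1/2}(\mu_t\mathbf e-\mu_{t-1}\Phi\mathbf e)\big|^2+\Big(\frac1{\sigma_\epsilon^2}+\frac{\rho^2}{\sigma^2}\Big)|\mu|^2\le\frac{C|\mu|^2}{\sigma^2}.
\]
Its covariance matrix is thus at least $\sigma^2I/C$, whatever $T$ is. Since $\theta_t-\lambda m_t$ is $\mathcal R$-measurable,
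\[
\big|\E_{Q_0}[e^{ij^\top\theta}|\mathcal R]\big|\le\gamma^{|j|^2}\quad(j\in\mathbb Z^T),\qquad\text{where }\gamma=e^{-c\sigma^2\lambda^2}=(nT)^{-cK^2}.
\]
Take $K$ so large that $3T\gamma\le1$. Summing the Fourier series, the conditional density of $\theta\bmod2\pi$ relative to the uniform distribution differs from one by at most
\begin{equation}\label{e:wrap}
\sum_{j\ne0}\gamma^{|j|^2}\le(1+3\gamma)^T-1\le6T\gamma .
\end{equation}
The conditional expectation of \eqref{e:lr} given $\mathcal R$ is therefore within $6T\gamma$ of one. So $Q'$ and $Q_0$ are within $6T\gamma$ in total variation on $\mathcal R$.

\emph{Comparing $Q_1$ with $Q'$.} The two can be coupled to agree until the first date at which $|h_t|>H$. Under $Q'$, $h_t$ differs by at most $C/\lambda$ from its value in the Gaussian economy, because $|U_t|\le2\pi/\lambda$ and $\sum_j\|\Phi^j\|<\infty$. The coupling thus fails by date $T$ with probability at most $2Te^{-cH^2}$. As $H\ge\lambda\ge\sigma\lambda$, this is at most $2T\gamma$ once the constant $c$ in $\gamma$ is small enough.

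For $n$ firms the total distance is at most $8nT\gamma$. This is at most $1/n$ when $cK^2\ge5$.
\end{proof}

Under $Q_1$ the Markov and exogeneity conditions hold in conditional mean, as in \eqref{e:model}. Imposing their stronger forms in Theorem~\ref{th:exact}(c) would not improve the worst-case rate. To see this, modify the proof of Theorem~\ref{th:exact} as follows. Take $\chi_t,\zeta_t,\epsilon_t,\upsilon^y_t/\sigma$ standard normal, and let $\xi_t$ be a standard normal plus an independent uniform on $[-\pi,\pi]$. Take $\lambda=\lceil K\sqrt{\log(nT)}/\sigma\rceil$ and $\theta_t=\lambda p_t/(1+\iota\delta)$. The uniform component keeps $\E[e^{ij\theta_{t+1}}|\Omega_t]=0$, so \eqref{e:obs} and part (c) still hold. Given $m_0,v_0,k_{T+1},O_1,\dots,O_T$ and the uniform components, $(m_1,\dots,m_T)$ is again Gaussian with covariance at least $\sigma^2I/C$. By \eqref{e:wrap}, each economy's sample is then within $6nT\gamma$ of the one obtained from \eqref{e:obs} with independent uniform phases.

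\subsection{A Single Cross-Section}

Without realized outcomes there is a further obstacle, which is that the error variances may not be identified. The next example is a linear errors-in-variables argument in the tradition of \citet{Rei}. It uses a design in which labor is as persistent as productivity, a case that \citet{AFKLS} discuss for dynamic panel moments.

\begin{prop}\label{p:one}
There are constants $L_0$ and $c>0$, depending only on $r$, with the following property. For each $\sigma\in(0,1]$, two economies in $\mathcal E(r,L_0)$ with errors in $\mathcal G_\sigma$ have the same distribution of $(y_1,x_1,z_1)$ and labor elasticities that differ by $c\sigma^2$.
\end{prop}

\begin{proof}
Both economies have $g(\omega)=\rho\omega$ with $\rho=0.7$. In the first, $\beta=(0.4,0.6)^\top$ and both error variances are $\sigma^2/2$. The variables $k_1,l_1,k_2,\omega_1,\epsilon_1,N$ are independent standard normals, and $l^e_1=\rho l_1+N$. Let $\delta=c\sigma^2$ and $\tilde\beta_l=0.6+\delta$. Consider the observable residual
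\[
R=\rho(y_1-0.4k_1-\tilde\beta_ll_1)-(1,-0.4,-\tilde\beta_l)\,z_1 .
\]
In the first economy $R=\rho\epsilon_1+\delta N-\upsilon^y_1+\tilde\beta_l\upsilon^l_1$. It is uncorrelated with $k_1$, $l_1$ and $k_2$. Its covariances with the reported output and labor forecasts are $0.6\delta-\sigma^2/2$ and $\delta+\tilde\beta_l\sigma^2/2$.

The second economy has elasticities $(0.4,\tilde\beta_l)$ and error variances $\sigma^2/2-0.6\delta$ and $\sigma^2/2+\delta/\tilde\beta_l$. Take $(x_1,z_1^*)$ centered Gaussian, with the covariance matrix that leaves the distribution of $(x_1,z_1)$ unchanged. Define $\omega_1$ by \eqref{e:inv} and let $\epsilon_1$ be an independent centered Gaussian. Now $R=\rho\epsilon_1-\upsilon^y_1+\tilde\beta_l\upsilon^l_1$, which has the same covariances with $(x_1,z_1)$ as before. Choose $\Var\epsilon_1$ to match $\Var R$. Then $(R,x_1,z_1)$, and hence $(y_1,x_1,z_1)$, has the same distribution in both economies. All variances and covariances have moved by $O(\delta)$, so these choices are admissible for small $c$.

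For $t\ge2$, let $\omega_t-\rho\omega_{t-1}$, $l_t-l^e_{t-1}$, $k_{t+1}$, $l^e_t$ and $\epsilon_t$ be new independent standard normals in both economies. At every date $(x_t,z_t^*,\epsilon_t)$ is Gaussian, with covariance eigenvalues bounded away from zero and infinity. This gives Assumption~\ref{as:econ}.
\end{proof}

\section{Estimation}\label{s:est}

\subsection{A Closed-Form Estimator}

By \eqref{e:inv}, two firms with the same true forecasts have the same productivity. We therefore difference across pairs of firms, as in \citet{AP}, and choose the weights to undo the reporting error. In this section, subscripts $i$ and $j$ on the data index firms at date 1. For a real, even, bounded function $M$ on $\mathbb R^3$ with bounded support, let
\[
K_M(z)=(2\pi)^{-3}\int\cos(u^\top z)M(u)\,du
\]
and define
\begin{align*}
\hat A&=\frac1{n(n-1)}\sum_{i<j}K_M(z_i-z_j)(x_i-x_j)(x_i-x_j)^\top,\\
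\hat B&=\frac1{n(n-1)}\sum_{i<j}K_M(z_i-z_j)(x_i-x_j)(y_i-y_j).
\end{align*}
The estimator $\hat\beta_M$ is the projection of $\hat A^{-1}\hat B$ on $[0,1]^2$, or zero if $\hat A$ is singular. It needs no iteration or starting values.

Let $\varphi$ be the characteristic function of the difference between two firms' reporting errors. The ideal choice of $M$ would be $1/\varphi$, and we measure the departure from it by
\[
\Delta=\sup_{u\in\mathbb R^3}\frac{|M(u)\varphi(u)-1|}{(1+|u|^2)^r}.
\]

\begin{lem}\label{l:risk}
Let Assumptions \ref{as:econ} and \ref{as:err} hold, with $n\ge2$ and $0<\Lambda\le n^{1/(4r)}$. Suppose that $M(u)=0$ for $|u|>\Lambda$, that $|M(u)|\le C_0\,n^{|u|^2/(8\Lambda^2)}$ and that $|M\varphi|\le C_0$. Then $\E|\hat\beta_M-\beta|\le C(n^{-1/2}+\Delta)$, where $C$ depends only on $r$, $L$ and $C_0$.
\end{lem}

The proof is in Appendix~\ref{a:risk}.

\subsection{Minimax Rates}

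For a class $\mathcal N$ of reporting errors, let $R_{n,T}(\mathcal N)=\inf_{\hat\beta}\sup\E|\hat\beta-\beta|$. The supremum is over economies in $\mathcal E(r,L)$ and errors in $\mathcal N$. The infimum is over all estimators, which may use $r$, $L$ and the bound $\sigma$.

\begin{thm}\label{th:rates}
Let $r\ge2$ be an integer and let $L$ exceed a constant that depends only on $r$. There are $c,C>0$, depending only on $r$ and $L$, such that the following hold for all $n\ge4$, $0\le\sigma\le1$ and $T\ge2$:
\begin{alignat}{2}
c\,[n^{-1/2}+\sigma^2]&\le R_{n,1}(\mathcal N)&&\le C\,[n^{-1/2}+\sigma^2],\label{e:r1}\\
c\,[(nT)^{-1/2}+(\sigma^2/\log nT)^r]&\le R_{n,T}(\mathcal G_\sigma)&&\le C\,[n^{-1/2}+(\sigma^2/\log n)^r],\label{e:r2}\\
c\,[(nT)^{-1/2}+\sigma^{2r}]&\le R_{n,T}(\mathcal U_\sigma)&&\le C\,[n^{-1/2}+\sigma^{2r}].\label{e:r3}
\end{alignat}
In \eqref{e:r1}, $\mathcal N$ is either $\mathcal G_\sigma$ or $\mathcal U_\sigma$. The upper bounds in \eqref{e:r2} and \eqref{e:r3} use only the first wave and the next period's realized output and labor.
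\end{thm}

\begin{proof}
\emph{Lower bounds.} The terms in $\sigma$ follow from the two-point bound. For \eqref{e:r1}, use Proposition~\ref{p:one} and the inclusion $\mathcal G_{c\sigma}\subset\mathcal U_\sigma$. For \eqref{e:r2}, use Theorem~\ref{th:local} at any one Gaussian economy. For \eqref{e:r3}, use Theorem~\ref{th:exact}.

For the term $(nT)^{-1/2}$, with any $T\ge1$, return to the construction in Theorem~\ref{th:exact}. Take standard normal shocks, no reporting error, $\omega_t=p_t$, $\eta_t=s_t$ and $\delta=(nT)^{-1/2}/4$. Inputs and forecasts do not depend on $\iota$, and $y_t=0.4k_t+0.6l_t+m_t-\iota\delta s_t+\epsilon_t$. Conditioning on all shocks but $\epsilon$, the Kullback-Leibler divergence between the two samples is at most $2nT\delta^2=1/8$. By Pinsker's inequality they are within $1/4$ in total variation.

\emph{Upper bound in \eqref{e:r1}.} Let $M$ be the indicator of $|u|\le\Lambda=n^{1/(4r)}$, so that no correction is made. Since $0\le1-\varphi(u)\le\sigma^2|u|^2$, we have $\Delta\le\sigma^2+n^{-1/2}$. Apply Lemma~\ref{l:risk}.

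\emph{Learning the errors from outcomes.} We treat the outcome as a second measurement of the forecast, in the spirit of \citet{HNIP}. For one firm, let $F=y^e_1+\upsilon^y_1$ be the reported output forecast and $y_2$ next period's output. Let $\kappa^y_j$ be the $j$th cumulant of $\upsilon^y_1$. For $2\le j\le2r-2$, independence gives the following identity between joint cumulants of order $j$:
\[
\operatorname{cum}(F-y_2,F,\dots,F)=\kappa^y_j+\operatorname{cum}(y^e_1-y_2,y^e_1,\dots,y^e_1)=\kappa^y_j .
\]
The last cumulant vanishes because each term in its expansion in moments has a factor $\E[(y^e_1-y_2)(y^e_1)^h]=0$, for some integer $h\ge0$. The same holds for the cumulants $\kappa^l_j$ of the labor error.

Each of these cumulants is thus a polynomial in observable moments of order at most $2r-2$. Estimate those moments on half of the firms, clip them to their known bounds and substitute. Then clip each result to its known range, which is $[0,\sigma^2]$ for variances and $[-C\sigma^j,C\sigma^j]$ otherwise. By Assumption~\ref{as:econ}(iii), the largest estimation error $d$ satisfies $\E d^2\le C/n$. We condition on these estimates and apply Lemma~\ref{l:risk} to the other half of the firms, whose number we again call $n$.

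\emph{Upper bound in \eqref{e:r2}.} Here $\varphi(u)=\exp(-\kappa^y_2u_1^2-\kappa^l_2u_3^2)$. Take
\[
M(u)=\exp(\hat\kappa^y_2u_1^2+\hat\kappa^l_2u_3^2)\,1\{|u|\le\Lambda\},\qquad\Lambda=\min\Big\{n^{1/(4r)},\ \sigma^{-1}\sqrt{(\log n)/8}\Big\}.
\]
Then $|M(u)|\le e^{\sigma^2|u|^2}\le n^{|u|^2/(8\Lambda^2)}$. The event $d\Lambda^2>1$ has probability at most $C\Lambda^4/n\le Cn^{-1/2}$, and the loss is bounded. Outside this event, $|M\varphi-1|\le Cd|u|^2\le C$ for $|u|\le\Lambda$. Hence
\[
\Delta\le Cd+\Lambda^{-2r}\le Cd+n^{-1/2}+(8\sigma^2/\log n)^r,
\]
and the bound follows from Lemma~\ref{l:risk}.

\emph{Upper bound in \eqref{e:r3}.} Take $\Lambda=\min\{n^{1/(4r)},1/(2\sigma)\}$. For $|u|\le\Lambda$ we have $\varphi(u)\ge3/4$, and the derivatives of $\varphi$ of order $j\le2r$ are at most $C\sigma^j$. Taylor's theorem gives $|\log\varphi(u)-P(u)|\le C(\sigma|u|)^{2r}$ on this ball, where
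\[
P(u)=2\sum_{j=1}^{r-1}\frac{(-1)^j}{(2j)!}\big(\kappa^y_{2j}u_1^{2j}+\kappa^l_{2j}u_3^{2j}\big).
\]
Let $\hat P$ use the estimated cumulants, and take $M=e^{-\hat P}\,1\{|u|\le\Lambda\}$. Because of the clipping, $M$ is bounded by a constant. On the ball,
\[
|M\varphi-1|\le C|\log\varphi-\hat P|\le C(d+\sigma^{2r})(1+|u|^2)^r .
\]
So $\Delta\le C(d+\sigma^{2r})+\Lambda^{-2r}\le C(d+\sigma^{2r}+n^{-1/2})$, and Lemma~\ref{l:risk} completes the proof.
\end{proof}

\subsection{Comparison with Other Methods}

Three comparisons follow from these results.

First, they set a ceiling on moment corrections. In a finite-dimensional model, and under their identification condition, EZ obtain root-$n$ estimates from a correction of order $K$ when $\sigma=o(n^{-1/(2K+2)})$. Raising $K$ accommodates ever larger errors. With a nonparametric law of motion, \eqref{e:r3} shows that this progress stops at the exponent given by $K=2r-1$. For $r=2$ the threshold is $n^{-1/8}$, and our estimator reaches it using only the two error variances. For fixed $\sigma>0$, Theorem~\ref{th:exact} shows that no estimator, EZ-NPR included, is consistent in every economy of the class with errors in $\mathcal U_\sigma$. In a single cross-section, \eqref{e:r1} shows that no correction improves on the worst-case rate of ignoring the errors. A gain there requires an identification condition beyond NPR's rank condition.

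Second, the results measure the value of accurate expectations data. A researcher with only inputs and output can do no better than one who also sees forecasts with $\sigma=1$. By Theorem~\ref{th:exact}, an infinite panel of inputs and output need not identify $\beta$ in $\mathcal E(r,L)$. By Theorem~\ref{th:local}, even near a Gaussian economy, $N$ firms observed for $T$ periods leave a worst-case error of at least $c(\log NT)^{-r}$. One cross-section of $n$ exact forecasts gives $Cn^{-1/2}$. To match that guarantee the panel needs
\[
NT\ge\exp\big(cn^{1/(2r)}\big).
\]

Third, any method that is guaranteed to converge at a polynomial rate without accurate forecasts must use restrictions outside Assumption~\ref{as:econ}. A parametric law of motion, an invertible input demand and an excluded instrument are restrictions of this kind. Our bounds do not apply to models that impose them.

\section{Conclusion}\label{s:conc}

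Exact expectations data allow root-$n$ estimation of Cobb-Douglas elasticities with a flexible law of motion and no invertible input demand. Under smoothness, moment and rank conditions, we have found the rate at which classical reporting errors erode this advantage, for any fixed number of periods. For survey design, the results favor linking one wave of forecasts to the following year's outcomes and then working to reduce reporting error.

The bounds describe worst cases, and their constants are not optimized. They do not show that any published estimate is far from the truth. We have also not determined the exact dependence on $T$ when the panel grows with the sample, since our estimators use only two periods.

\appendix

\section{Regularity of the Constructed Economies}\label{a:reg}

For $\lambda\ge2$, the function \eqref{e:psi} has $|\Psi(0)|\le1$, $\Psi'\ge1/(2\rho)$ and $|\Psi^{(j)}|\le2\rho^{-r}$ for $1\le j\le r$. This gives Assumption~\ref{as:econ}(i). We check the other parts, with bounds that do not depend on $\lambda$ or $t$.

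\paragraph{Theorem \ref{th:exact}.} By \eqref{e:obs}, $z_t^*$ is a fixed invertible linear function of $(m_t,v_t,k_{t+1})$. That vector is an invertible linear function of $(\xi_t,\chi_t,\zeta_t)$ plus a term known at $t-1$. This term and $k_t$ have all moments. So $f$ and $f_{k_t}$ are Schwartz functions, and they do not depend on $\lambda$. By \eqref{e:rot},
\[
f_{l_t}=f_{k_t}+(v+\iota\sin a\cos\lambda p)f,
\]
where $v$ and $p$ are linear in $z$ with bounded coefficients. As $\lambda^r\sin a\le1$, part (ii) follows. The same representation and the bound $|x_t|+|y_t|\le C(1+|k_t|+|z^*_t|+|\epsilon_t|)$ give (iii).

For (iv), the sign $s_t$ is independent of $(k_t,z_t^*)$ and $\E\sin^2\theta_t=1/2$. Hence for any $b=(b_k,b_l)^\top$,
\[
\E\Var(b^\top x_t|z^*_t)=(b_k+b_l)^2\,\E\Var(k_t|z_t^*)+\tfrac12b_l^2\cos^2a .
\]
The vector $(k_t,z_t^*)$ has a density on $\mathbb R^4$ that does not depend on $\lambda$. So $\E\Var(k_t|z_t^*)$ is a positive constant, and the right side is at least $c|b|^2$.

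These checks apply equally to the variant described after Theorem~\ref{th:local}, whose shocks also have Schwartz densities. They apply as well to the variant in the proof of Theorem~\ref{th:rates}, where the cosine terms are absent and the last term in the display is $b_l^2$.

\paragraph{Theorem \ref{th:local}.} We treat $Q_1$. The argument for $Q_0$ is the same with $\bar h_t$ and $D_t$ set to zero. Let $S^G_t$ be the state of the Gaussian economy driven by the same $S_0$ and $G_t$. Then
\begin{equation}\label{e:dev}
S_t-S^G_t=\sum_{j=1}^t\Phi^{t-j}\mathbf e\,(U_j+D_j),\qquad|U_j|\le2\pi/\lambda,\qquad|D_j|\le C\delta(|S_j|+|S_{j-1}|).
\end{equation}
Each $S_t$ has all moments, since $h_t$ is linear in $(S_{t-1},G_t)$. Let $N_t$ be the largest $L^{4r}$ norm among $S_0,\dots,S_t$. Then \eqref{e:dev} gives $N_t\le C+C\delta N_t$, so $N_t$ is bounded once $\lambda$ is large. Using \eqref{e:dev} again, $S_t-S^G_t$ is $O(1/\lambda)$ in root mean square. Part (a) and the moment bound in (iii) follow.

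Let $\phi_\Gamma$ be the $N(0,\Gamma)$ density. The state is Markov, and the density of $S_t$ at $S$ given $S_{t-1}=S^-$ is
\begin{equation}\label{e:trans}
(1+2a\bar h\cos\lambda p)\int\phi_\Gamma\big(S-\Phi S^--(u+D)\mathbf e\big)\,q(u)\,du .
\end{equation}
Here $\bar h$, $p$ and $D$ are evaluated at $(S^-,S)$. No Jacobian appears because $D$ does not depend on the first coordinate of $S$.

The derivatives in $S$ of $\bar h$, $D/\delta$ and $a\cos\lambda p$, of orders $1$ to $r$, are bounded. Also $|\bar h|\le C(|S^-|+|S|)$. Let $D^0$ be the value of $D$ at $S=\Phi S^-$, and put $\mu=\Phi S^-+D^0\mathbf e$. Then $|\mu|\le C|S^-|$ and $|D-D^0|\le C\delta|S-\mu|$. For large $\lambda$, the argument of $\phi_\Gamma$ therefore has norm at least $|S-\mu|/2-1$. It follows that \eqref{e:trans} and its derivatives in $S$ up to order $r$ are at most
\[
C(1+|S^-|)\,e^{-c|S-\mu|^2}.
\]
Now $z_t^*$ is a fixed invertible linear function of $(m_t,k_{t+1},l^e_t)$, and $|x_t|+|y_t|\le C(1+|S_{t-1}|+|S_t|+|\epsilon^0_t|)$. Multiply by the polynomial weights required in (ii) and (iii), integrate out the other coordinates of $S$, and average over $S^-$. This uses at most five moments of $S_{t-1}$, and it gives (ii) and (iii).

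For (iv), note that on any fixed bounded set \eqref{e:trans} is bounded below by a positive constant once $\lambda$ is large. For $t\ge2$, $S_{t-2}$ lies in a fixed ball with probability at least $1/2$, and $S_0$ has a nonsingular Gaussian distribution. So for every $t\ge1$, the density of $(S_{t-1},S_t)$ is at least $c$ on the unit cube. Under the uniform distribution on that cube, $k_t$, $l_t$ and $z^*_t$ are independent. Hence $\E(\alpha^\top x_t-\psi(z_t^*))^2\ge c|\alpha|^2/12$ for every vector $\alpha$ and function $\psi$, which is (iv).

\section{Risk of the Estimator}\label{a:risk}

\begin{proof}[Proof of Lemma \ref{l:risk}]
We drop the date. For firm-level variables $V$ and $W$, put
\[
\mathbb U(V,W)=\frac1{n(n-1)}\sum_{i\ne j}V_iW_jK_M(z_i-z_j).
\]
Let $\varrho=y-x^\top\beta$. Since $K_M$ is even, we have, entry by entry,
\[
\hat A=\mathbb U(xx^\top,1)-\mathbb U(x,x^\top),\qquad\hat B-\hat A\beta=\mathbb U(x\varrho,1)-\mathbb U(x,\varrho).
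\]
Write $\omega(z)$ for the right side of \eqref{e:inv}. Then $f_\varrho=\omega f$ and $f_{x\varrho}=\omega f_x$. By Assumption~\ref{as:econ}(i) and (ii), the functions $f$, $f_x$, $f_\varrho$ and $f_{x\varrho}$ are bounded in the Sobolev norm of order $r$. That is, their Fourier transforms satisfy $\int|\hat f_V|^2(1+|u|^2)^r\,du\le C$. By (iii), $f_{xx^\top}$ is bounded in $L^2$, and every variable $V$ used above has $\E V^2\le C$ and $f_{V^2}\le C$.

\emph{Means.} The reporting errors are independent of the firm's process, so
\[
\E\,\mathbb U(V,W)=(2\pi)^{-3}\int\hat f_V\overline{\hat f_W}\,M\varphi\,du .
\]
With $M\varphi$ replaced by one, this is $\int f_Vf_W$ by Plancherel's theorem. We have $f_{x\varrho}f-f_xf_\varrho=0$ identically. The Cauchy-Schwarz inequality therefore gives
\[
|\E(\hat B-\hat A\beta)|\le C\Delta .
\]
Since $|M\varphi-1|$ is bounded, it is also at most $C\Delta^{1/2}(1+|u|^2)^{r/2}$. Each term of $\hat A$ pairs an $L^2$ function with a Sobolev function, so
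\[
\|\E\hat A-A\|\le C\Delta^{1/2},\qquad A=\int(f_{xx^\top}f-f_xf_x^\top)=\E\big[f(z^*)\Var(x|z^*)\big].
\]

\emph{The matrix $A$.} For a unit vector $b$, let $v=\Var(b^\top x|z^*)$. Then $\E v\ge1/L$ and $\E v^2\le C$. For all $R,\tau>0$ we have $\Prob(f(z^*)\le\tau)\le CR^{-2}+CR^3\tau$. By Cauchy-Schwarz, we can fix $R$ large and then $\tau$ small so that $\E[v\,1\{f(z^*)\le\tau\}]\le1/(2L)$. The eigenvalues of $A$ are then at least $c_1=\tau/(2L)$.

\emph{Variances.} Let $F_W(z)=\E[W_jK_M(z-z_j)]$. Hoeffding's decomposition gives
\[
\Var\mathbb U(V,W)\le\frac Cn\Big(\E[V_i^2F_W(z_i)^2]+\E[W_i^2F_V(z_i)^2]\Big)+\frac C{n^2}\E\big[V_i^2W_j^2K_M(z_i-z_j)^2\big].
\]
Conditioning on the reporting error shows that $\E[V_i^2F(z_i)^2]\le\sup f_{V^2}\cdot\|F\|_2^2$ for any function $F$. So the last expectation is at most $C\|K_M\|_2^2\le C\Lambda^3n^{1/4}\le Cn$. Moreover $\|F_W\|_2^2\le\int|\hat f_W|^2M^2\,du$. Since $M^2\le Cn^{1/4}$, each entry of $\hat A$ has variance at most $Cn^{-3/4}$.

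For $\hat B-\hat A\beta$ we use the Sobolev bounds. The function $s\mapsto n^{s/(4\Lambda^2)}(1+s)^{-r}$ is log-convex, so its maximum on $[0,\Lambda^2]$ is at an endpoint. Also $(1+\Lambda^2)^{-r}\le\Delta$, because $M$ vanishes for $|u|>\Lambda$. Hence $M(u)^2(1+|u|^2)^{-r}\le C(1+n^{1/4}\Delta)$. Each entry of $\hat B-\hat A\beta$ therefore has variance at most
\[
C(n^{-1}+n^{-3/4}\Delta)\le C(n^{-1}+\Delta^2).
\]

\emph{Conclusion.} The loss is at most $\sqrt2$, so we may assume $\Delta$ small enough that $\|\E\hat A-A\|\le c_1/4$. By Chebyshev's inequality, $\hat A$ has an eigenvalue below $c_1/2$ with probability at most $Cn^{-3/4}$. Otherwise $|\hat\beta_M-\beta|\le(2/c_1)|\hat B-\hat A\beta|$. The bounds on the mean and variance of $\hat B-\hat A\beta$ now give $\E|\hat\beta_M-\beta|\le C(n^{-1/2}+\Delta)$.
\end{proof}

\end{document}
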